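# When Can Momentum Beat the Gradient Noise Scale? Optimal Batch Sizes under Iterate-Dependent Noise in Sign and Spectral Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch size methods set the batch to a multiple of the gradient noise scale (GNS), a rule derived from one step of a memoryless optimizer. On Euclidean convex problems this rule is wasteful, because noise can be averaged across steps. We prove that in the $\ell_\infty$ and spectral geometries it is minimax optimal in high dimension. For smooth convex losses with dual-norm GNS at most $\mathcal B$, the best error of any optimizer with batch sizes $B_k$ is $\Theta\big(LD^2/(1+\sum_k\min\{1,B_k/\mathcal B\})\big)$. The lower bound holds for Gaussian noise, even when the optimizer is given the exact loss and noise covariance. We then determine how much memory can help when the covariance persists along the trajectory. The critical batch size is a *pooled* GNS, in which covariances from different iterates are averaged before the square root is taken. The sample complexity ranges over every exponent from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and a closed-form variant of Muon attains it with two data-parallel ranks. The upper and lower bounds match up to absolute constants.

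## 1. Introduction

Larger batches shorten training until the critical batch size (CBS) is reached, after which they mostly waste samples. The GNS is the standard predictor of this threshold (McCandlish et al., 2018). Naganuma et al. (2026) derived its dual-norm versions for stochastic sign descent (signSGD) and stochastic spectral descent (specSGD), and estimated them from the gradients on different data-parallel ranks.

Their derivation bounds the progress of a single step. It shows that a GNS-sized batch is sufficient, but not that it is necessary. Practical optimizers such as AdamW and Muon average gradients over many steps, and extending the theory to them is the first open problem that Naganuma et al. pose.

Euclidean theory suggests that memory should lower the CBS considerably. There, a variance bound $\sigma^2$ at each point gives a statistical error of $O(\sigma D/\sqrt n)$ after $n$ samples, however the covariance changes during training (Lan, 2012).

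We show that this fails in the sign and spectral geometries. The $\ell_1$ and nuclear norms add over disjoint blocks, so errors do not cancel if the noise moves to new coordinates or singular directions as training proceeds. On some convex problems no optimizer can avoid this, and every step's worth of progress costs a new GNS-sized batch.

**Contributions.** We prove that the dual-norm GNS determines the minimax value of every batch size schedule, over all optimizers (Theorem 3.1). It follows that the step and sample counts of the schedule analyzed by Naganuma et al. are optimal, even on convex problems with Gaussian noise (Corollary 3.2). We introduce the pooled GNS and show that it gives the minimax CBS for every degree of covariance persistence (Theorem 3.4). Finally, we give an optimizer that attains this bound and whose update uses neither the smoothness constant nor the noise level (Theorem 4.1).

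## 2. Background

We minimize a convex loss $\mathcal L$ that has a global minimizer $X^*$ with $\|X^*\|\le D$ and is $L$-smooth:

$$\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_*\le L\|X-Y\|.$$

The *error* of an output $\hat X$ is $\mathbb E\mathcal L(\hat X)-\mathcal L^*$, where $\mathcal L^*=\mathcal L(X^*)$. The letter $c$ denotes positive absolute constants.

### 2.1 Geometry and Oracle Model

Parameters are block-diagonal matrices with fixed, possibly rectangular, blocks. The norm $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. Blocks of size $1\times1$ give the geometry of signSGD, a single block gives that of specSGD, and mixed shapes describe models that use both. Let $r$ be the sum of the smaller dimensions of the blocks.

A sample at $X$ is an unbiased estimate $G$ of $\nabla\mathcal L(X)$. Its row covariance, noise level and GNS are

$$C(X)=\mathbb E\big[(G-\nabla\mathcal L(X))(G-\nabla\mathcal L(X))^\top\big],\qquad \nu(X)=\operatorname{tr}C(X)^{1/2},\qquad \mathcal B(X)=\frac{\nu(X)^2}{\|\nabla\mathcal L(X)\|_*^2}.$$

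This definition includes both the Manhattan and the nuclear GNS of Naganuma et al.

At step $k$, an *algorithm* chooses a batch size $B_k\ge1$ and $B_k$ query points, which need not be equal. It receives an independent sample at each point. Its choices may be random and may depend on the whole past. Queries and the output have norm at most $\rho D$, where $\rho\ge2$ is arbitrary. Any stated budget must hold for every sequence of responses.

In all our lower bounds, **the noise is Gaussian, and each query also reveals the exact loss and the full noise covariance.** The model therefore covers momentum, Adam, Muon, Shampoo, preconditioning by the true covariance, and line searches on the true loss.

### 2.2 Critical Batch Size and Gradient Noise Scale

McCandlish et al. (2018) model a step with batch size $B$ as a fraction $(1+\mathcal B/B)^{-1}$ of a noiseless step. The resulting rule $B\propto\mathcal B$ is the norm test of Byrd et al. (2012). For steepest descent, Naganuma et al. (2026, Lemmas A.1–A.3) prove that the direction $P=\operatorname{matsign}(G)$ of a mini-batch gradient satisfies

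$$\mathbb E\langle\nabla\mathcal L(X),P\rangle\ge\|\nabla\mathcal L(X)\|_*-\nu(X)/\sqrt B. \tag{1}$$

**Upper bounds.** Mini-batch Frank–Wolfe uses $O(\varepsilon^{-3})$ samples on smooth convex problems (Hazan and Luo, 2016). AdaGrad and one-sided Shampoo have regret controlled by the trace of a square root of accumulated second moments (Duchi et al., 2011; An et al., 2025; Xie et al., 2025). Projection-free versions are given by Jiang et al. (2026) and Kovalev (2026). The usual $\varepsilon^{-2}$ guarantees for these methods assume that fixed matrices control the curvature and the noise at all iterates. A GNS measurement supplies no such matrix.

**Lower bounds.** Without noise, $LD^2/\varepsilon$ steps are needed in our geometries, up to logarithmic factors (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020). For nonconvex losses, Arjevani et al. (2023) show that the step cost and the estimation cost multiply, using noise that reveals information only on rare events. Zhang and Lin (2026) extend this to the spectral norm with a gradient-only oracle, and Tao et al. (2026) give tight bounds for Muon. We obtain a multiplicative lower bound for convex losses and Gaussian noise, with no logarithmic loss.

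## 3. Optimal Batch Sizes

All proofs are in Appendix A.

### 3.1 The Non-Euclidean GNS Cannot Be Improved

Given $\mathcal B>0$, define the effective number of steps of a schedule:

$$\boxed{K_{\rm eff}=\sum_k\min\{1,\,B_k/\mathcal B\}.}$$

Each term is within a factor of two of $(1+\mathcal B/B_k)^{-1}$.

**Theorem 3.1.** *Consider the problems that satisfy $\nu(X)^2\le\mathcal B\|\nabla\mathcal L(X)\|_*^2$ for all $X$.*

1. *For every fixed schedule, steepest descent with weight decay and gradient accumulation has error at most $160LD^2/(1+K_{\rm eff})$.*
2. *Suppose an algorithm uses at most $n$ samples and has $K_{\rm eff}\le S$. If $r\ge\operatorname{poly}(n,S,\rho)$, its error on some problem in the class is at least $cLD^2/(1+S)$.*

Thus the one-step model of McCandlish et al. describes entire training runs in the minimax sense, once the GNS is measured in the dual norm. In the Euclidean geometry, momentum achieves $O(LD^2/K^2)$ in $K$ steps with GNS-sized batches (Vaswani et al., 2019). Here it gains at most a constant factor.

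The hard instance is a chain of $N$ blocks, each with a hidden descent direction. A later block stays invisible until the algorithm makes progress on the current one, and the noise follows the active block. A conic penalty makes weakly correlated estimates useless, so each block costs a full batch. All $N$ blocks can be moved by distance $D$ at once, so the slope stays of order $\varepsilon/D$ however long the chain is. In the Euclidean geometry the slope would have to grow as $\sqrt N$, which would divide the cost of each block by $N$.

The same instance gives a lower bound for the gradient norm.

**Corollary 3.2.** *Let $L\Delta\ge1312\varepsilon^2$ and $D=\Delta/(2\varepsilon)$. Suppose an algorithm achieves $\mathbb E\|\nabla\mathcal L(\hat X)\|_*\le\varepsilon$ on every problem of Theorem 3.1 with $\mathcal L(0)-\mathcal L^*\le\Delta$. In polynomially large dimension, it needs at least $cL\Delta/\varepsilon^2$ steps and $c\,\mathcal BL\Delta/\varepsilon^2$ samples.*

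For $\mathcal B\ge1$, both counts match Theorems A.4 and A.5 of Naganuma et al. The instance also satisfies $\nu(X)\le2\varepsilon\sqrt{\mathcal B}$. Under the assumption $\nu(X)\le\sigma$, the lower bound therefore reads $\Omega(L\Delta\sigma^2/\varepsilon^4)$, which is the nonconvex rate. Euclidean convex problems need only $\tilde O(\sqrt{L\Delta}/\varepsilon+\sigma^2/\varepsilon^2)$ samples (Foster et al., 2019).

### 3.2 The Pooled GNS

Theorem 3.1 allows the covariance to change arbitrarily between iterates. To measure how much it changes, define the *noise profile*

$$\nu_k=\max_{1\le j\le k}\ \sup_{X_1,\dots,X_j}\ \operatorname{tr}\Big(\frac1j\sum_{i=1}^jC(X_i)\Big)^{1/2}.$$

A fixed covariance gives $\nu_k=\nu_1$. Equally large covariances with orthogonal ranges give $\nu_k=\sqrt k\,\nu_1$. Call a sequence *admissible* if $\nu_k$ is nondecreasing and $\nu_k^2/k$ is nonincreasing.

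**Lemma 3.3.** *The noise profile of every problem with $\nu_1<\infty$ is admissible.*

Fix a positive admissible sequence $(\bar\nu_k)$ and a target error $\varepsilon$. The pooled GNS over $k$ steps is

$$\boxed{\mathcal B_k=\frac{\bar\nu_k^{\,2}}{k\,(\varepsilon/D)^2}.}$$

A point with $\|X\|\le D$ and excess loss at least $\varepsilon$ has gradient norm at least $\varepsilon/(2D)$. Its ordinary GNS is therefore at most $4\mathcal B_1$ whenever $\nu_1\le\bar\nu_1$.

**Theorem 3.4.** *Consider the problems with $\nu_k\le\bar\nu_k$ for all $k$. Let $T=\lceil LD^2/\varepsilon\rceil\ge1000$.*

1. *Algorithm 1, with two ranks, $16T$ steps and any even batch size $B\ge136^2\mathcal B_T$, has error at most $\varepsilon$.*
2. *Suppose an algorithm with at most $K$ steps and $n$ samples has error at most $\varepsilon$ on the whole class. If $r\ge\operatorname{poly}(n,T,\rho)$, then*

$$K\ge cT\qquad\text{and}\qquad n\ge cT(1+\mathcal B_T).$$

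### 3.3 Examining the Critical Batch Size

Small batches can be accumulated into larger ones. Theorem 3.4 therefore gives the minimax number of steps at every constant batch size:

$$\boxed{K^*(B)\asymp T\Big(1+\frac{\mathcal B_T}{B}\Big),\qquad B_{\rm CBS}\asymp1+\mathcal B_T.}$$

*Table 1. Consequences of Theorem 3.4, omitting the noiseless terms $T$ and $1$.*

| Covariance | Profile $\bar\nu_k$ | Samples | CBS |
|---|---|---|---|
| Persistent | $\sigma$ | $\sigma^2D^2/\varepsilon^2$ | $\mathcal B_1/T$ |
| Drifting, $0<a<1$ | $\sigma k^{a/2}$ | $T^a\sigma^2D^2/\varepsilon^2$ | $\mathcal B_1/T^{1-a}$ |
| Only $\nu(X)\le\sigma$ is known | $\sigma\sqrt k$ | $L\sigma^2D^4/\varepsilon^3$ | $\mathcal B_1$ |

All three rows have the same pointwise noise bound, yet their critical batch sizes differ by up to a factor of $T$. The distinction is invisible in the Euclidean case. That geometry is a single block with one row, so $C(X)$ is a scalar and $\nu_k=\nu_1$ always.

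## 4. Implementation

### 4.1 Noise Estimation

Split the batch equally over an even number $R$ of ranks, with local gradients $G_k^j$ and mean $G_k$. We use the estimator of Naganuma et al.:

$$\hat C_k=\frac{B_k}{R(R-1)}\sum_{j=1}^R(G_k^j-G_k)(G_k^j-G_k)^\top. \tag{2}$$

Their algorithm averages the scalar $(\operatorname{tr}\hat C_k^{1/2})^2$ over time, which discards the direction of the noise. We accumulate the matrices themselves.

### 4.2 Pooled Spectral Descent

**Algorithm 1.** Input: radius $D$. Set $X_0=0$, $M_0=0$, $A_0=0$ and $\gamma_k=2/(k+1)$. For $k=1,\dots,K$:

1. Choose a multiple $B_k$ of $R$ using past information. Compute $G_k$ and $\hat C_k$ at $X_{k-1}$.
2. Set $M_k=M_{k-1}+kG_k$.
3. Set $P_k=(M_kM_k^\top+A_{k-1})^{-1/2}M_k$, using the pseudoinverse.
4. Set $X_k=(1-\gamma_k)X_{k-1}-\gamma_kDP_k$.
5. Set $A_k=A_{k-1}+k^2\hat C_k/B_k$.

The direction $P_k$ is the first block of $\operatorname{matsign}([M_k,\ A_{k-1}^{1/2}])$. Without noise, the method is Muon with exact orthogonalization, increasing momentum and weight decay.

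The augmented polar factor is due to Jiang et al. (2026), who build it from uncentered second moments. The weights come from primal-dual averaging for conditional gradients (Lan, 2013). Damping a sign update by its variance goes back to Balles and Hennig (2018). We use the centered estimator (2), so variation in the true gradient never enters $A_k$. This is why ordinary spectral smoothness suffices.

**Theorem 4.1.** *If $\nu_1<\infty$, then Algorithm 1 satisfies*

$$\mathbb E\mathcal L(X_K)-\mathcal L^*\le\frac{8LD^2}{K+1}+\frac{34D\,\mathbb E\operatorname{tr}A_K^{1/2}}{K(K+1)},$$

*and*

$$\mathbb E\operatorname{tr}A_K^{1/2}\le2\,\mathbb E\operatorname{tr}\Big(\sum_{k=1}^K\frac{k^2C(X_{k-1})}{B_k}\Big)^{1/2}.$$

*For a constant batch size $B$, the error is at most $8LD^2/(K+1)+68D\nu_K/\sqrt{KB}$.*

The first two bounds involve only the covariances that the run encounters, and $\operatorname{tr}A_K^{1/2}$ is observable. The noise need not be Gaussian or symmetric.

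## 5. Conclusion

For smooth convex problems in the sign and spectral geometries, the dual-norm GNS gives the optimal batch size when it is all that is known about the noise. Memory lowers the CBS to the extent that the covariance persists, and the pooled GNS measures this gain up to constants.

These are minimax results in high dimension, and we report no experiments. The lower bounds use noise that is correlated across coordinates and an oracle that draws a fresh sample for each query. We do not determine the rate for independent Gaussian coordinates, or prove that the optimal batch size can be found online. Measuring the growth of $\nu_k$ in neural network training would show which row of Table 1 is closest to practice.

## Appendix A. Theoretical Results

For a differentiable convex function on the whole space, $L$-smoothness in any norm is equivalent to

$$\mathcal L(Y)\le\mathcal L(X)+\langle\nabla\mathcal L(X),Y-X\rangle+\tfrac L2\|Y-X\|^2\quad\text{for all }X,Y$$

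(Nesterov, 2018, Theorem 2.1.5). We use both forms.

### A.1 The Hard Instance

We start from the shifted maximum of Guzmán and Nemirovski (2015) and its randomization by Diakonikolas and Guzmán (2020). Placing the noise on the active link follows Arjevani et al. (2023). Hidden signs masked by Gaussian noise also appear in Zhang and Lin (2026). Our conic penalty is related in purpose to the wall function of Bubeck et al. (2019).

Symmetric smoothing of the maximum costs a logarithmic factor. The following ordered smoothing avoids it. For $\delta>0$, let

$$\phi(t)=t_+-\delta\big(1-e^{-t_+/\delta}\big).$$

For $u=(u_0,\dots,u_N)$, define

$$\Psi_N=u_N,\qquad \Psi_j=u_j+\phi(\Psi_{j+1}-u_j)\quad(0\le j<N),\qquad\Psi=\Psi_0.$$

**Lemma A.1.**

1. *$\Psi$ is convex and $(4/\delta)$-smooth in $\ell_\infty$. Its gradient $\pi$ is a probability vector, with $\pi_0=e^{-(\Psi_1-u_0)_+/\delta}$.*
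2. *For $i\le j$, we have $u_j-(j-i)\delta\le\Psi_i\le\max_{l\ge i}u_l$.*
3. *If $u_l\le u_j$ for all $l>j$, then $\pi_l=0$ for all $l>j$. Moreover, $\Psi$ and $\pi_0,\dots,\pi_j$ agree with those of the recursion truncated to $(u_0,\dots,u_j)$.*

*Proof.* The function $\phi$ is convex, with $\phi'(t)=1-e^{-t_+/\delta}\in[0,1)$. Hence $(a,b)\mapsto a+\phi(b-a)$ is convex and nondecreasing in each argument, and every $\Psi_j$ is convex. Writing $\theta_j=\phi'(\Psi_{j+1}-u_j)$, we have

$$\nabla\Psi_j=(1-\theta_j)e_j+\theta_j\nabla\Psi_{j+1}.$$

Each gradient is therefore a probability vector, and $\pi_0=1-\theta_0$.

Restrict to a line with direction $z$, where $\|z\|_\infty\le1$. Along it, $\Psi_{j+1}-u_j$ is 2-Lipschitz. Since $1-\theta_j=e^{-(\Psi_{j+1}-u_j)_+/\delta}$, we get $|\theta_j'|\le2(1-\theta_j)/\delta$ almost everywhere. The derivatives $\Psi_j'$ are Lipschitz, and almost everywhere

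$$\Psi_j''=\theta_j\Psi_{j+1}''+\theta_j'(\Psi_{j+1}'-z_j)\le\theta_j\Psi_{j+1}''+(1-\theta_j)\frac4\delta.$$

Backward induction from $\Psi_N''=0$ gives $\Psi_j''\le4/\delta$. This proves part 1.

Part 2 follows from $\max\{0,t-\delta\}\le\phi(t)\le t_+$. Under the hypothesis of part 3, it gives $\Psi_{j+1}\le u_j$. Then $\theta_j=0$ and $\Psi_j=u_j$, which proves part 3. ∎

**Lemma A.2.** *Let $N,n\ge1$ be integers and let $H,\beta>0$. Put*

$$q=10^4(n+1)N,\qquad b=\lceil10^4(n+1)N^3\rho^2\rceil,$$

*and assume $r\ge Nqb$. Suppose an algorithm uses at most $n$ samples and satisfies*

$$\sum_k\min\{1,64B_k/\beta\}<N. \tag{3}$$

*Then there is a problem with Gaussian noise such that:*

1. *$\mathcal L$ is convex and $(164HN/D^2)$-smooth. It has global minimum $0$ at a point of norm at most $D$, and $\mathcal L(0)\le H/2$.*
2. *$\nu(X)^2\le4\beta\|\nabla\mathcal L(X)\|_*^2$ for all $X$, and $\nu_k\le(H/D)\sqrt{\beta\min\{k,N\}}$ for all $k$.*
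3. *With probability at least $3/4$, both $\mathcal L(\hat X)\ge H/4$ and $\|\nabla\mathcal L(\hat X)\|_*\ge2H/(5D)$.*

*Proof.* By rescaling, assume $D=1$. The loss will depend only on a vector $x$ of $Nqb$ diagonal entries of the blocks, and $\|x\|_\infty\le\|X\|$. These entries lie in distinct rows and columns. For matrices supported on them, the spectral and nuclear norms are the $\ell_\infty$ and $\ell_1$ norms. For noise supported on them, the row covariance is the diagonal matrix of coordinate variances. It therefore suffices to work in $\ell_\infty$.

**Step 1: Construction.** Index the coordinates by $(j,a,i)\in[N]\times[q]\times[b]$. Draw independent uniform signs $s_{jai}$ and independent vectors $v_j\sim\mathcal N(0,I_q/q)$. Define linear maps $\Pi_j$ into $\mathbb R^q$ by

$$(\Pi_jx)_a=\frac1{b\sqrt q}\sum_{i=1}^bs_{jai}x_{jai}.$$

They satisfy $\|\Pi_jx\|_2\le\|x\|_\infty$. With $\delta=1/(8N)$, set $u_0=0$ and

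$$u_j(x)=\tfrac12-j\delta+\tfrac14\sqrt{\|\Pi_jx\|_2^2+\delta^2}-\langle v_j,\Pi_jx\rangle,\qquad \mathcal L(x)=H\Psi(u(x)).$$

Write $\pi(x)=\nabla\Psi(u(x))$. A sample at $x$ is

$$G=H\sum_{j=1}^N\pi_j(x)\,\Pi_j^\top\left(\frac{\Pi_jx}{4\sqrt{\|\Pi_jx\|_2^2+\delta^2}}-(v_j+Z_j)\right), \tag{4}$$

where the $Z_j\sim\mathcal N(0,\beta I_q/q)$ are fresh and independent. Given $(s,v)$, this is $\nabla\mathcal L(x)$ plus centered Gaussian noise.

Call $(s,v)$ *valid* if $\|v_j\|_2\le2$ and $\|v_j\|_1/\sqrt q\ge3/4$ for every $j$. The variable $\|v_j\|_2^2$ has mean $1$ and variance $2/q$. The variable $\|v_j\|_1/\sqrt q$ has mean $\sqrt{2/\pi}>0.797$ and variance below $0.364/q$. By Chebyshev's inequality, validity fails with probability at most $170N/q$.

**Step 2: Valid instances satisfy parts 1 and 2.** Each $u_j$ is convex, $(9/4)$-Lipschitz and $1/(4\delta)$-smooth. By Lemma A.1, $\mathcal L$ is convex with smoothness constant at most

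$$H\Big(\frac4\delta\cdot\frac{81}{16}+\frac1{4\delta}\Big)=164HN.$$

The same lemma gives $\mathcal L\ge0$ and $\mathcal L(0)\le H/2$.

Let $x^*_{jai}=s_{jai}\operatorname{sign}(v_{ja})$. Then $\|x^*\|_\infty\le1$ and $\langle v_j,\Pi_jx^*\rangle\ge3/4$. Hence $u_j(x^*)\le0$ for all $j$, so $\mathcal L(x^*)=0$.

At every $x$ and for every $j\ge1$, we have $\langle\nabla u_j(x),x^*\rangle\le\frac14-\frac34$. Therefore

$$\|\nabla\mathcal L(x)\|_1\ge\tfrac H2(1-\pi_0(x)). \tag{5}$$

Each of the $qb$ coordinates with first index $j$ has noise standard deviation $H\sqrt\beta\,\pi_j(x)/(qb)$. Thus $\nu(x)=H\sqrt\beta\,(1-\pi_0(x))$, and (5) gives the GNS bound. For any points $x^1,\dots,x^k$,

$$\operatorname{tr}\Big(\frac1k\sum_tC(x^t)\Big)^{1/2}=H\sqrt\beta\sum_{j=1}^N\Big(\frac1k\sum_t\pi_j(x^t)^2\Big)^{1/2}.$$

The sum over $j$ is at most $k^{-1/2}\sum_{j,t}\pi_j(x^t)\le\sqrt k$. By Cauchy–Schwarz it is also at most $\sqrt N$. This proves part 2.

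**Step 3: A truncated run.** Let $m=\lfloor\beta/64\rfloor$. Divide a run into stages, starting with stage 1. A stage ends after the first step at which its sample count exceeds $m$. Each completed stage contributes at least $1$ to the sum in (3), so fewer than $N$ stages are completed. Regard the output as one more query in the unfinished stage.

Draw all noise vectors in advance, indexed by the stage and by the position of the sample within it. In the *truncated run*, answer every query in stage $j$ using only $u_0,\dots,u_j$. This applies to the loss, the sample (4) and the covariance.

We claim that, with high probability, every query $x$ in every stage $j$ of this run satisfies

$$\text{(a)}\quad\langle v_j,\Pi_jx\rangle\le\tfrac14\|\Pi_jx\|_2,\qquad\qquad\text{(b)}\quad\|\Pi_lx\|_2\le\delta/3\ \text{ for all }l>j.$$

For (b), the run before stage $l$ is independent of the signs in $\Pi_l$. Conditional on a query $x$ made before that stage, $\mathbb E\|\Pi_lx\|_2^2\le\rho^2/b$. By Markov's inequality and a union bound, (b) fails with probability at most

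$$(n+1)N\cdot\frac{9\rho^2}{b\delta^2}<0.06.$$

For (a), fix $j$. Let $o_1,\dots,o_m$ be the vectors $v_j+Z_j$ assigned to the first $m$ sample positions of stage $j$. Put

$$\mu=\frac{o_1+\dots+o_m}{m+\beta},\qquad w=v_j-\mu.$$

By Gaussian conditioning, $w$ is independent of $o_1,\dots,o_m$, and

$$\mu\sim\mathcal N\Big(0,\frac m{m+\beta}\frac{I_q}q\Big),\qquad w\sim\mathcal N\Big(0,\frac\beta{m+\beta}\frac{I_q}q\Big).$$

Since $m/(m+\beta)\le1/64$, Chebyshev's inequality gives $\mathbb P(\|\mu\|_2^2>1/32)\le2/q$.

Now condition on the algorithm's random seed, all signs, $o_1,\dots,o_m$, and all vectors $v_i$ and $Z_i$ with $i<j$. This leaves the law of $w$ unchanged and determines the run before stage $j$.

Every query in stage $j$ is chosen after at most $m$ responses from that stage. This includes all queries in the step that ends the stage. By (4), each of those responses depends on $w$ only through $u_j(x)$, hence only through $\langle w,\Pi_jx\rangle$. The same is true of the exact loss and covariance.

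Apply Gram–Schmidt to the successive vectors $\Pi_jx$ queried in stage $j$. Each new unit vector is determined by the inner products of $w$ with the preceding ones, and is orthogonal to them. Its inner product with $w$ is therefore conditionally centered Gaussian, with variance at most $1/q$. If $Q$ is the projection onto the final span, then

$$\mathbb E\|Qw\|_2^2\le(n+1)/q.$$

So $\|Qw\|_2\le1/16$, except with probability $256(n+1)/q$. When both this bound and the bound on $\mu$ hold, every query in the stage satisfies

$$\langle v_j,\Pi_jx\rangle\le\Big(\frac1{\sqrt{32}}+\frac1{16}\Big)\|\Pi_jx\|_2\le\tfrac14\|\Pi_jx\|_2.$$

Summing over $j$, the probability that validity, (a) or (b) fails is at most

$$\frac{N\big(172+256(n+1)\big)}q+0.06<\frac14.$$

**Step 4: The true run.** Suppose validity, (a) and (b) all hold. For a query $x$ in stage $j$ and any $l>j$,

$$u_l(x)\le\tfrac12-(j+1)\delta+\tfrac\delta4+\tfrac94\cdot\tfrac\delta3=\tfrac12-j\delta\le u_j(x).$$

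By Lemma A.1(3), the true and truncated responses agree. By induction on the steps, the two runs coincide.

At the output, Lemma A.1(2) shows that $\Psi_0$ and $\Psi_1$ are both at least $\frac12-2N\delta=\frac14$. Hence $\mathcal L(\hat x)\ge H/4$ and $\pi_0(\hat x)\le e^{-2}$. Inequality (5) then gives $\|\nabla\mathcal L(\hat x)\|_1\ge2H/5$.

Averaging over $(s,v)$ shows that some valid instance has these two properties with probability at least $3/4$. ∎

### A.2 The Trace of the Square Root

For positive semidefinite $A$ and $Z$, write

$$f(A)=\operatorname{tr}A^{1/2},\qquad\iota_A(Z)=f(A+Z)-f(A).$$

The function $f$ is monotone and concave. Consequently $\iota_A(tZ)\le t\,\iota_A(Z)$ for $t\ge1$. We also have

$$A\preceq A'\quad\Longrightarrow\quad\iota_{A'}(Z)\le\iota_A(Z). \tag{6}$$

Indeed, for $A\succ0$ we have $\iota_A(Z)=\frac12\int_0^1\operatorname{tr}\big((A+tZ)^{-1/2}Z\big)\,dt$, and the inverse square root is operator decreasing. The singular case follows by continuity.

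The function

$$\Phi_A(M)=f(MM^\top+A)=\|[M,\ A^{1/2}]\|_*$$

is convex in $M$. The polar factor is a subgradient of the nuclear norm. Its first block, $P_A(M)=(MM^\top+A)^{-1/2}M$, is therefore a subgradient of $\Phi_A$ with spectral norm at most $1$.

**Proof of Lemma 3.3.** Monotonicity holds by definition. Let $g_j=\sup f\big(C(X_1)+\dots+C(X_j)\big)$, so that $\nu_k=\max_{j\le k}g_j/\sqrt j$.

For $\Sigma=C_1+\dots+C_{k+1}$, inequality (6) gives

$$f(\Sigma)-f(\Sigma-C_i)\le f(C_1+\dots+C_i)-f(C_1+\dots+C_{i-1}).$$

The right sides sum to $f(\Sigma)$. Hence some $i$ has $f(\Sigma-C_i)\ge\frac k{k+1}f(\Sigma)$, and $g_{k+1}/(k+1)\le g_k/k$.

If $\nu_{k+1}=\nu_k$, there is nothing more to prove. Otherwise $\nu_{k+1}/\sqrt{k+1}=g_{k+1}/(k+1)\le\nu_k/\sqrt k$. ∎

**Lemma A.3.** *For all $M$ and $Y$,*

$$\langle Y,P_A(M+Y)-P_A(M)\rangle\le4\,\iota_A(YY^\top).$$

*Proof.* For any $U$, concavity of $f$ and (6) give

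$$\Phi_A(U+Y)+\Phi_A(U-Y)-2\Phi_A(U)\le2\,\iota_{UU^\top+A}(YY^\top)\le2\,\iota_A(YY^\top).$$

By the subgradient inequality, the inner product in the lemma is at most

$$\Phi_A(M+2Y)-\Phi_A(M+Y)+\Phi_A(M-Y)-\Phi_A(M).$$

This is the sum of the second differences at $U=M+Y$ and $U=M$. ∎

Let $\mathbb E_k$ denote expectation conditional on the history before the $k$-th batch is drawn, including $B_k$.

**Lemma A.4.** *Put $Y_k=k\big(G_k-\nabla\mathcal L(X_{k-1})\big)$ and $V_k=k^2\hat C_k/B_k$. Then*

$$\mathbb E_kV_k=k^2C(X_{k-1})/B_k,\qquad\mathbb E_k\,\iota_{A_{k-1}}(Y_kY_k^\top)\le4\,\mathbb E_k\,\iota_{A_{k-1}}(V_k).$$

*Proof.* The first identity is the unbiasedness of the sample covariance.

For the second, split the ranks into two equal halves. Let $Y'$ and $Y''$ be $k$ times their mean gradient errors. These are conditionally independent, identically distributed and centered, with $Y_k=(Y'+Y'')/2$. Put $U=(Y'-Y'')/2$.

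The function $\psi(Y)=\iota_{A_{k-1}}(YY^\top)$ is convex, so two applications of Jensen's inequality give

$$\mathbb E_k\psi(Y_k)\le\mathbb E_k\psi(Y')\le\mathbb E_k\psi(Y'-Y'')\le4\,\mathbb E_k\psi(U).$$

Now $U=(k/R)\sum_j\epsilon_j(G_k^j-G_k)$, where the balanced signs $\epsilon_j$ describe the split. Over all splits, the average of $\epsilon_i\epsilon_j$ is $-1/(R-1)$ for $i\ne j$. The average of $UU^\top$ is therefore $V_k$. Averaging the last display over splits and using concavity of $\iota_{A_{k-1}}$ completes the proof. ∎

### A.3 Proofs of the Main Results

We first record the standard conditional gradient estimate. Suppose $X_k=(1-\gamma_k)X_{k-1}+\gamma_kU_k$, with $\gamma_k=2/(k+1)$, $X_0=0$ and $\|U_k\|\le D'$. Put $a_k=k(k+1)/2$. Smoothness and convexity give

$$a_k(\mathcal L(X_k)-\mathcal L^*)\le a_{k-1}(\mathcal L(X_{k-1})-\mathcal L^*)+k\langle\nabla\mathcal L(X_{k-1}),U_k-X^*\rangle+4LD'^2.$$

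Summing over $k$,

$$a_K(\mathcal L(X_K)-\mathcal L^*)\le\sum_{k=1}^Kk\langle\nabla\mathcal L(X_{k-1}),U_k-X^*\rangle+4KLD'^2. \tag{7}$$

**Proof of Theorem 4.1.** Let $W_k=f(A_k)$. The subgradient inequality at $M_k$ and (6) yield

$$\begin{aligned}
\langle kG_k,P_k\rangle&\ge\Phi_{A_{k-1}}(M_k)-\Phi_{A_{k-1}}(M_{k-1})\\
&\ge\Phi_{A_k}(M_k)-\Phi_{A_{k-1}}(M_{k-1})-(W_k-W_{k-1}).
\end{aligned}$$

Hence $\sum_k\langle kG_k,P_k\rangle\ge\|M_K\|_*-W_K$.

The matrix $P_{A_{k-1}}(M_k-Y_k)$ is determined before the $k$-th batch is drawn, and $\mathbb E_kY_k=0$. By Lemmas A.3 and A.4,

$$\mathbb E_k\langle Y_k,P_k\rangle=\mathbb E_k\langle Y_k,P_k-P_{A_{k-1}}(M_k-Y_k)\rangle\le16\,\mathbb E_k(W_k-W_{k-1}).$$

Combining the two estimates,

$$\mathbb E\sum_kk\langle\nabla\mathcal L(X_{k-1}),P_k\rangle\ge\mathbb E\|M_K\|_*-17\,\mathbb EW_K.$$

Unbiasedness also gives

$$\mathbb E\sum_kk\langle\nabla\mathcal L(X_{k-1}),-X^*\rangle=\mathbb E\langle M_K,-X^*\rangle\le D\,\mathbb E\|M_K\|_*.$$

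Apply (7) with $U_k=-DP_k$ and $D'=D$. The terms in $\|M_K\|_*$ cancel, which proves the first bound.

For the second, put $\bar V_k=\mathbb E_kV_k$ and $\bar A_k=\sum_{i\le k}\bar V_i$. Concavity and (6) give

$$\begin{aligned}
\mathbb E_kf(A_k+\bar A_k)-f(A_{k-1}+\bar A_{k-1})&\le\iota_{A_{k-1}+\bar A_{k-1}}(2\bar V_k)\\
&\le2\big(f(\bar A_k)-f(\bar A_{k-1})\big).
\end{aligned}$$

Summing and using monotonicity, $\mathbb Ef(A_K)\le2\,\mathbb Ef(\bar A_K)$.

For constant $B$, we have $f(\bar A_K)\le K^{3/2}\nu_K/\sqrt B$ on every trajectory. This gives the last bound. ∎

**Proof of Theorem 3.1.** For part 1, hold the iterate fixed until at least $4\mathcal B$ samples have accumulated. Let $P$ be the matrix sign of their mean, and make the next update in (7) with $U=-2DP$. By (1), conditional on the current iterate $X$,

$$\mathbb E\langle\nabla\mathcal L(X),U\rangle\le-D\|\nabla\mathcal L(X)\|_*\le\langle\nabla\mathcal L(X),X^*\rangle.$$

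After $J$ updates, (7) with $D'=2D$ bounds the error by $32LD^2/(J+1)$. This also holds for $J=0$, since $\mathcal L(0)-\mathcal L^*\le LD^2/2$.

Each completed group of steps contributes less than $5$ to $K_{\rm eff}$, and the unfinished group contributes less than $4$. Hence $1+K_{\rm eff}\le5(J+1)$, which proves part 1.

For part 2, apply Lemma A.2 with

$$\beta=\mathcal B/4,\qquad N=\lfloor256S\rfloor+1,\qquad H=\frac{LD^2}{164N}.$$

The sum in (3) is at most $256S<N$. The resulting problem belongs to the class, and its error is at least $3H/16\ge cLD^2/(1+S)$. ∎

**Proof of Corollary 3.2.** Take

$$H=2\Delta,\qquad\beta=\mathcal B/4,\qquad N=\Big\lfloor\frac{L\Delta}{1312\varepsilon^2}\Big\rfloor\ge1.$$

Then $164HN/D^2\le L$ and $H/D=4\varepsilon$. An algorithm with fewer than $N$ steps, or fewer than $N\mathcal B/256$ samples, satisfies (3). Lemma A.2 then gives a problem in the class on which

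$$\mathbb E\|\nabla\mathcal L(\hat X)\|_*\ge\tfrac34\cdot\tfrac25\cdot4\varepsilon>\varepsilon.$$

Part 2 of that lemma also gives $\nu(X)\le2\varepsilon\sqrt{\mathcal B}$. ∎

**Proof of Theorem 3.4.** For part 1, admissibility gives $\nu_{16T}^2/(16T)\le\bar\nu_T^2/T$. By Theorem 4.1, the error is at most

$$\frac\varepsilon2+68\,\varepsilon\sqrt{\mathcal B_T/B}\le\varepsilon.$$

For part 2, take

$$N=\lfloor T/1000\rfloor\ge T/2000,\qquad H=6\varepsilon,\qquad\beta=\mathcal B_N/36.$$

The problems supplied by Lemma A.2 are $L$-smooth, because $984N\le T-1<LD^2/\varepsilon$. Their profiles satisfy

$$\nu_k\le\bar\nu_N\sqrt{\min\{k,N\}/N}\le\bar\nu_k.$$

The last inequality uses that $\bar\nu_k^2/k$ is nonincreasing when $k\le N$, and that $\bar\nu_k$ is nondecreasing when $k\ge N$. These problems therefore belong to the class.

If $\min\{K,n\}<N$ or $n<N\beta/64$, then (3) holds, and the error on one of them is at least $3H/16>\varepsilon$. Hence $K\ge N$, $n\ge N$, and

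$$n\ge\frac{N\mathcal B_N}{2304}\ge\frac{N\mathcal B_T}{2304}.$$

Together with $N\ge T/2000$, these inequalities prove part 2. ∎
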